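\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{Remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof:}}{\hfill $\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Optimally combined incentive for cooperation on infinite unimodular transitive networks under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An institution that combines reward with punishment wants to lead a networked population to cooperation as cheaply as possible. For the prisoner's dilemma with cooperation cost $c$, Wang, Cao, and Chen found that the time-invariant incentive $u=2c$ is optimal on regular networks. Their result uses the pair approximation and a fixed split between reward and punishment. We solve their problem for the stochastic Fermi imitation process itself, to leading order as the selection strength $\omega$ tends to zero, and we also optimize the split over time. The network is any infinite connected unimodular vertex-transitive graph of finite degree, the initial strategies are independent and identically distributed, and the incentive is a deterministic function of time common to all agents. The answer depends on the volume growth of the network. If the growth is superlinear, $u=2c$ is asymptotically optimal and we determine its cost. The pair-approximation cost is asymptotically correct only on trees, and on the square lattice it is too small by a factor of order $\ln(1/\omega)$. If the growth is linear, as on ring lattices, an explicit incentive that is strong at early times approaches the minimal cost, which has order $\omega^{-2}/\ln(1/\omega)$. Every time-invariant incentive is then more expensive by a factor of order at least $\ln(1/\omega)$.
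\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a social dilemma, self-interested agents tend to abandon cooperation although all of them would gain from it. Institutions counter this by rewarding cooperators and fining defectors~\cite{Sasaki}. Both measures use resources, so one must decide how strong the incentive should be, when to apply it, and how to divide it between the two measures.

Chen \emph{et al.} proposed the rule ``first carrot, then stick'', which rewards while cooperators are rare and punishes afterwards~\cite{Carrot}. Duong \emph{et al.} analyzed the costs of pure and hybrid incentives in finite well-mixed populations~\cite{DuongHan,Hybrid}. Wang \emph{et al.} used optimal control to design reward and punishment separately~\cite{Wang19,Wang23}. The closest work to ours is that of Wang, Cao, and Chen~\cite{WCC}. They combined the two measures in a fixed proportion, showed that the optimal intensity on complete graphs and regular networks is twice the cost of cooperation, computed the minimal cost, and found the best fixed proportion. Later studies treat payoff-observation errors in well-mixed populations~\cite{Errors} and node-wise incentives for deterministic dynamics on multilayer networks~\cite{Multilayer}.

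The network results of~\cite{Wang23,WCC} concern a scalar equation obtained by the pair approximation~\cite{ON}, which retains only the degree of the network. Rigorous results on the underlying stochastic process come from viewing it as a perturbation of the voter model. For time-independent payoffs, this gives reaction-diffusion and replicator limits on lattices and tori of dimension at least three~\cite{CDP,Durrett,CD} and on certain large finite graphs~\cite{YTChen}. Dimension two involves logarithmic corrections~\cite{CP}, and dimension one has a different scaling limit~\cite{NRS}. These works do not optimize over time-dependent incentives. Zino \emph{et al.}~\cite{Zino} control a stochastic evolutionary process on graphs, but they do so by introducing the desired state at chosen nodes. Is the protocol of~\cite{WCC} optimal for the actual imitation process? If it is, does it have the predicted cost?

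We answer both questions, under weak selection and for independent initial strategies, on every infinite connected unimodular vertex-transitive network. This class contains the regular trees, the lattices $\mathbb{Z}^d$, and the infinite ring lattices. We take the voter model viewpoint from the works above. The new difficulty is that a lower bound on the cost must hold for all protocols, including very strong and very long ones, to which a scaling limit does not apply. Our contributions are as follows.
\begin{itemize}
\item We replace the pair approximation by estimates that are valid for arbitrary time-dependent incentives.
\item For superlinear volume growth, we prove that $u=2c$ is asymptotically optimal and find the minimal cost with its leading constant (Theorem~\ref{thm1}).
\item For linear volume growth, we prove that no time-invariant intensity is asymptotically optimal. We find the minimal cost with its leading constant, and explicit protocols that approach it (Theorem~\ref{thm2}).
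\item We determine the best fixed and the best time-varying split between reward and punishment at leading order. We also show that the cost formula of~\cite{WCC} is asymptotically correct on trees and too small on every other network of the class with degree at least three (Theorems~\ref{thm3} and~\ref{thm4}).
\end{itemize}
Section II sets up the problem, and Section III gives the optimal protocols. Section IV compares incentives and networks, Section V evaluates examples, and Section VI concludes. The longer proofs are in the Appendix.

\section{Problem formulation}
\subsection{The game and the combined incentive}
Agents occupy the vertices of a simple graph $G$, with a reference vertex $o$.

\begin{assumption}\label{as1}
$G$ is infinite, connected, vertex-transitive, of finite degree $k$, and unimodular. The last condition means that the mass-transport identity $\sum_j f(o,j)=\sum_j f(j,o)$ holds for every $f\ge0$ that is unchanged when an automorphism is applied to both arguments.
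\end{assumption}
All Cayley graphs and all amenable transitive graphs are unimodular~\cite[Ch.~8]{LP}. Let $P_{ij}=1/k$ for neighbors and $P_{ij}=0$ otherwise, and put $\Delta=\mathrm{Id}-P$.

Write $\eta_i=1$ if agent $i$ cooperates and $\eta_i=0$ if it defects. In each interaction a cooperator pays $c$ and gives $b$ to its partner, where $0<c<b$. As in~\cite{WCC}, the institution chooses an intensity $u\ge0$ and a rewarding preference $p\in[0,1]$. Per interaction, a cooperator receives $pu$ and a defector is fined $(1-p)u$. The accumulated payoff is therefore
\begin{equation}\label{payoff}
\Pi_i=bk(P\eta)_i+k(u-c)\eta_i-k(1-p)u .
\end{equation}

\subsection{Evolutionary dynamics}
At rate one, each agent $i$ picks a uniformly random neighbor $j$ and copies it with the Fermi probability
\begin{equation}\label{fermi}
W_{i\to j}=\frac1{1+e^{-\omega(\Pi_j-\Pi_i)}}=\frac12+\frac12\tanh\frac{\omega(\Pi_j-\Pi_i)}2 .
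\end{equation}
The update rule and the unit of time are those of~\cite{WCC}. The rates are bounded and have finite range, so the process $\eta(t)$ can be built from Poisson clocks in the usual way~\cite{Liggett}.

\begin{assumption}\label{as2}
At time zero, the agents cooperate independently with probability $x_0$. The target level is $1-\delta$, where $0<x_0<1-\delta<1$.
\end{assumption}
The controls will be deterministic functions of time. Hence the law of $\eta(t)$ is invariant under automorphisms, and by \eqref{payoff} it does not depend on $p$. The cooperation level and the density of cooperator-defector pairs are
\[
x(t)=\E\eta_o(t),\qquad D(t)=\sum_jP_{oj}\E[\eta_o(t)(1-\eta_j(t))].
\]

\begin{Remark}
This is the large-population limit. Consider finite $k$-regular networks in which, for every fixed radius, the fraction of vertices whose ball agrees with that of $G$ tends to one. Growing tori and random regular graphs are examples. Up to an event of small probability, a strategy at time $t$ is determined inside a ball of large fixed radius. So for fixed $\omega$, $t$, and controls, the mean of the fraction of cooperators tends to $x(t)$ and its variance tends to zero. The proofs do not use this remark.
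\end{Remark}

\subsection{Optimal control problem}
Fix a nonempty closed set $\cP\subseteq[0,1]$ of permitted preferences. An \emph{admissible protocol} consists of a finite time $t_f$ and deterministic bounded measurable functions $u(t)\ge0$ and $p(t)\in\cP$ such that $x(t_f)=1-\delta$. No common bound is imposed on $u$ or $t_f$, and the protocol may depend on $\omega$. Its cost is
\begin{equation}\label{cost}
J=\frac12\int_0^{t_f}\big[k\,u\,g_p(x)\big]^2\dd t,\qquad g_p(x)=px+(1-p)(1-x).
\end{equation}
This is the index of~\cite{WCC} divided by the square of the population size. Let $J^*_\cP$ be its infimum over admissible protocols. The choice $\cP=\{p\}$ is the one studied in~\cite{WCC}, while $\cP=[0,1]$ leaves the split free.

Put $g=\min_{p\in\cP}g_p$. The minimum is attained at
\begin{equation}\label{pstar}
p^*(x)=\max\cP\quad\text{for }x<\tfrac12,\qquad p^*(x)=\min\cP\quad\text{for }x\ge\tfrac12 .
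\end{equation}
The minimal costs will be expressed through
\begin{equation}\label{IA}
I_\cP=\int_{x_0}^{1-\delta}\frac{g(y)^2}{y(1-y)}\dd y,\qquad
A_\cP=\int_{x_0}^{1-\delta}\frac{g(y)}{y(1-y)}\dd y .
\end{equation}

Assumptions~\ref{as1} and~\ref{as2} hold throughout, and $G,b,c,x_0,\delta,\cP$ are fixed as $\omega\to0$. The letter $C$ denotes positive constants that depend only on these data, with subscripts showing further dependence. We write $f\asymp f'$ if $f/C\le f'\le Cf$, and $f\sim f'$ if $f/f'\to1$. We abbreviate
\[
a=\omega k/2,\qquad \beta(t)=\omega(1+u(t)),\qquad N=\ln(1/\omega).
\]

\subsection{Random walks and volume growth}
Let $X$ and $Y$ be independent simple random walks with jump rate $1/2$, started at $o$ and at a uniform neighbor of $o$. Let $\tau$ be their first meeting time, and define
\[
\rho(t)=\PP(\tau>t),\qquad q(t)=e^{-t\Delta}(o,o),\qquad \Gamma(t)=\int_0^tq(r)\dd r .
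\]
Both $\rho$ and $q$ are nonincreasing.

We use the following classical consequence of the Gromov--Trofimov theorem and of heat kernel bounds; see~\cite{Trofimov,HSC} and~\cite[Secs.~5 and~14]{Woess}. If $\mathrm{Vol}(r)$ is the size of a ball of radius $r$, exactly one of these alternatives holds:
\begin{enumerate}[(i)]
\item $\mathrm{Vol}(r)\asymp r$ and $q(t)\asymp(1+t)^{-1/2}$;
\item $\mathrm{Vol}(r)\asymp r^2$ and $q(t)\asymp(1+t)^{-1}$;
\item $\mathrm{Vol}(r)\ge r^3/C$ and $q(t)\le C(1+t)^{-3/2}$.
\end{enumerate}
The continuous-time bounds follow from the discrete-time ones by Poisson averaging. We call the growth \emph{linear} in case (i) and \emph{superlinear} otherwise.

\begin{lemma}\label{lem1}
For linear growth, $\rho(t)\asymp(1+t)^{-1/2}$. For superlinear growth and any fixed real $\kappa$, as $t\to\infty$,
\[
\rho(t)\sim\frac1{\Gamma(t)}\ge\frac1{C\ln t},\qquad \rho(t\ln^\kappa t)\sim\rho(t),\qquad \int_0^t\rho\sim t\rho(t),\qquad t\,q(t)\rho(t)\to0 .
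\]
\end{lemma}
\begin{proof}
Two independent rate-$1/2$ walks started together are together at time $t$ with probability $q(t)$, and they separate at rate one. Decomposing at the last separation gives the standard identity
\begin{equation}\label{renewal}
1=q(t)+\int_0^tq(t-r)\rho(r)\dd r .
\end{equation}
Hence $\rho(t)\Gamma(t)\le1$. Applying \eqref{renewal} at time $Kt$ with $K\ge2$ gives
\begin{equation}\label{rholow}
1\le q(Kt)+q((K-1)t)\int_0^t\rho+\rho(t)\Gamma(Kt).
\end{equation}
In case (i) we obtain $\rho(t)\le C(1+t)^{-1/2}$. The first two terms on the right of \eqref{rholow} are then at most $CK^{-1/2}$ for $t\ge1$, and a large fixed $K$ gives the lower bound.

In cases (ii) and (iii) we have $q(t)\int_0^t\rho\to0$, because $\rho\to0$ in (ii) and $tq(t)\to0$ in (iii). This proves the last claim, and \eqref{rholow} gives $\rho(t)\Gamma(2t)\ge1-o(1)$. Moreover $\Gamma(t\ln^\kappa t)\sim\Gamma(t)$. Indeed, $\Gamma$ converges in (iii), while in (ii) the difference is $O(\ln\ln t)$ and $\Gamma(t)\asymp\ln t$. The first two claims follow. The third follows from $t\rho(t)\le\int_0^t\rho\le t\ln^{-2}t+t\rho(t\ln^{-2}t)$.
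\end{proof}

\section{Optimally combined incentive protocol}
\subsection{Equations for the cooperation level and the pair density}
Let $\mu_i$ be the rate at which agent $i$ changes its strategy. Let $\mu_i^0$ be the corresponding rate in the voter model, where $W_{i\to j}=1/2$. Since $|W_{i\to j}-1/2|\le C\beta$,
\begin{equation}\label{rates}
\E\mu_i\le2D,\qquad \E|\mu_i-\mu_i^0|\le C\beta D .
\end{equation}
In the pair approximation, $b$ drops out of the dynamics~\cite{ON,WCC}. The next lemma is the counterpart of this cancellation for the actual process.

\begin{lemma}\label{lem2}
Let $z=x-abD$, so that $|z-x|\le C\omega$. For every protocol and almost every $t$,
\begin{equation}\label{drift}
|\dot x|\le C\beta D,\qquad \big|\dot z-D\tanh(a(u-c))\big|\le C\omega\beta D .
\end{equation}
Consequently, for small $\omega$,
\begin{equation}\label{driftup}
\dot z\le aD\big[(1+C\omega)u-(1-C\omega)c\big],\qquad \dot z\le(1+C\omega)\frac{aDu^2}{4c}.
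\end{equation}
\end{lemma}
\begin{proof}
For square-integrable fields $f=(f_i)$ that are equivariant functions of $\eta(t)$, put $\langle f,f'\rangle=\E[f_of'_o]$. By mass transport, $P$ is a self-adjoint contraction for this inner product. From \eqref{payoff}, \eqref{fermi}, and mass transport,
\[
\dot x=\sum_jP_{oj}\E\Big[\eta_o(1-\eta_j)\tanh\big(a(u-c)+ab[(P\eta)_o-(P\eta)_j]\big)\Big].
\]
This gives the first bound. Since $|\tanh(y+y')-\tanh y-y'|\le|y'|(|y|+|y'|)$, it also gives
\[
\dot x=D\tanh(a(u-c))+abS+O(\omega\beta D),
\]
where
\[
S=\sum_jP_{oj}\E\big[\eta_o(1-\eta_j)((P\eta)_o-(P\eta)_j)\big]=\langle\eta,\Delta P\eta\rangle .
\]
The last equality follows by symmetrizing in $o$ and $j$.

Now $D=x-\langle\eta,P\eta\rangle$. For $j\ne o$, the voter generator maps $\eta_o\eta_j$ to $-\frac12(\Delta\eta)_o\eta_j-\frac12\eta_o(\Delta\eta)_j$, and it preserves $x$. With \eqref{rates}, this yields $\dot D=S+O(\beta D)$, which proves \eqref{drift}.

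For \eqref{driftup}, use $\tanh y\le y$ when $u\ge c$ and $\tanh y\le y+y^2$ when $u<c$. Then apply $\theta u-\theta'\le\theta^2u^2/(4\theta')$ for $\theta'>0$.
\end{proof}

Thus the incentive acts in proportion to $D$. To estimate $D$, define
\[
f_h(\eta)=\E\big[\eta_{X_h}(1-\eta_{Y_h});\ \tau>h\big],\qquad H_s(h)=\E f_h(\eta(s)).
\]
The first expectation is over the walks only. Clearly $0\le H_s(h)\le\rho(h)$.

\begin{lemma}\label{lem3}
For every protocol and $0\le s\le t$,
\begin{equation}\label{V}
|D(t)-H_s(t-s)|\le C\int_s^t\beta(r)D(r)\rho(t-r)\dd r .
\end{equation}
Moreover, there is a nonincreasing $w_s:[0,\infty)\to[0,\frac12]$ with $\int_0^\infty w_s\le x(s)(1-x(s))$ such that
\begin{equation}\label{H}
H_s(h)=w_s(h)+\int_0^hw_s(r)\rho(h-r)\dd r .
\end{equation}
In particular, $w_s(r)\le1/(4r)$.
\end{lemma}
\begin{proof}
By the duality between the voter model and coalescing walks~\cite[Ch.~V]{Liggett}, $f_h$ is the image of $f_0$ under the voter semigroup. Let $\nabla_l$ denote the change caused by flipping coordinate $l$. Then
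\[
\sum_l\sup_\eta|\nabla_lf_h|\le\sum_l\PP\big(l\in\{X_h,Y_h\},\ \tau>h\big)\le2\rho(h).
\]
The derivative of $r\mapsto\E f_{t-r}(\eta(r))$ is $\E\sum_l(\mu_l-\mu_l^0)\nabla_lf_{t-r}$. Integrating it and using \eqref{rates} proves \eqref{V}.

Let $\nu$ be the spectral measure of $\Delta$ at the field $\eta(s)-x(s)$. It is supported in $[0,2]$ and has mass $x(s)(1-x(s))$. Set $v(h)=\int(1-e^{-\lambda h})\nu(\mathrm{d}\lambda)$ and $w_s=v'$. This function has the stated monotonicity and bounds.

Let the walks continue independently after meeting. The mean of $\eta_{X_h}(s)(1-\eta_{Y_h}(s))$ is then
\[
\int\big(1-(1-\lambda)e^{-\lambda h}\big)\nu(\mathrm{d}\lambda)=v(h)+w_s(h).
\]
For two walks started at the same vertex, the corresponding mean is $v(h)$. The strong Markov property at $\tau$ gives
\[
H_s(h)=v(h)+w_s(h)-\E[v(h-\tau);\ \tau\le h].
\]
The last expectation equals $\int_0^hw_s(r)(1-\rho(h-r))\dd r$, which proves \eqref{H}.
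\end{proof}

Lemmas~\ref{lem2} and~\ref{lem3} suffice for the lower bounds on the cost. To attain these bounds, we must show that the incentive does not create strong long-range correlations. Call a time interval $U$ \emph{$m$-mild} if it is a union of at most $m$ consecutive intervals $U_l$ with
\[
\int_{U_l}\beta(r)\rho(|t-r|)\dd r\le\varepsilon_0\qquad\text{for all $l$ and all }t\in U .
\]
Here $\varepsilon_0>0$ is a constant fixed in Appendix A.

\begin{lemma}\label{lem4}
If $[0,s]$ is $m$-mild, then for every $h\ge0$,
\begin{equation}\label{corr}
\big|H_s(h)-\rho(h)x(s)(1-x(s))\big|\le C_m\,\rho(h/2)\,q(h/4)\Big(1+\int_0^s\rho\Big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Protocols with asymptotically minimal cost}

\begin{theorem}\label{thm1}
Under Assumptions~\ref{as1} and~\ref{as2}, let $G$ have superlinear growth, and put $\rho_\omega=\rho(1/\omega)$. As $\omega\to0$,
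\begin{equation}\label{J1}
J^*_\cP\sim\frac{4kc}{\omega\rho_\omega}\,I_\cP .
\end{equation}
The protocol $u=2c$, $p=p^*(x(t))$, stopped when $x$ first reaches $1-\delta$, is admissible for small $\omega$ and costs $(1+o(1))J^*_\cP$. With $u=2c$,
\begin{equation}\label{logistic}
x(t)=\frac1{1+\frac{1-x_0}{x_0}e^{-\omega kc\rho_\omega t/2}}+o(1)
\end{equation}
uniformly for $0\le t\le K/(\omega\rho_\omega)$, for every fixed $K$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{thm2}
Under Assumptions~\ref{as1} and~\ref{as2}, let $G$ have linear growth, and put $\Sigma_\omega=\int_0^{\omega^{-2}}\rho(t)^2\dd t$, so that $\Sigma_\omega\asymp\ln(1/\omega)$. As $\omega\to0$:
\begin{enumerate}[(1)]
\item The minimal cost satisfies
\begin{equation}\label{J2}
J^*_\cP\sim\frac{2A_\cP^2}{\omega^2\Sigma_\omega}.
\end{equation}
\item Fix $\gamma>1$ with $\gamma A_\cP<\int_{x_0}^1\frac{g(y)}{y(1-y)}\dd y$. For $t\le\omega^{-2}$, define $\bar x(t)$ and $u(t)$ by
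\begin{equation}\label{early}
\int_{x_0}^{\bar x(t)}\frac{g(y)\dd y}{y(1-y)}=\frac{\gamma A_\cP}{\Sigma_\omega}\int_0^t\rho^2,\qquad
u(t)=c+\frac{2\gamma A_\cP}{\omega k\Sigma_\omega}\,\frac{\rho(t)}{g(\bar x(t))},
\end{equation}
and take $p=p^*(x(t))$. For small $\omega$, this protocol reaches the target at cost at most $(\gamma^2+o(1))J^*_\cP$.
\item Every admissible protocol with time-invariant $u$ costs at least $1/(C\omega^2)$, even if $u$ depends on $\omega$. Its cost is thus at least $C^{-1}\ln(1/\omega)J^*_\cP$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{Remark}
On the $k$-regular tree with $k\ge3$, we have $\rho_\omega\to(k-2)/(k-1)$. For $\cP=\{p\}$, Theorem~\ref{thm1} then gives the protocol, trajectory, and cost of~\cite[Theorem~2]{WCC}, now for the stochastic process. On $\mathbb{Z}^d$ with $d\ge3$, limits of the form \eqref{logistic} belong to the theory of~\cite{CDP,Durrett}; our contribution there is the optimality among all protocols.
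\end{Remark}

The two theorems differ because imitation forms clusters, while incentives act only at cluster boundaries. For superlinear growth, the boundary density is stable or decays very slowly, so haste brings no gain at leading order. For linear growth it decays like $t^{-1/2}$. The cheapest plan then spreads its spending over the logarithmically many time scales between $1$ and $\omega^{-2}$.

\section{Comparison among optimally combined incentives}
\subsection{The rewarding preference}
By Theorems~\ref{thm1} and~\ref{thm2}, the leading cost is proportional to $I_\cP$ for superlinear growth and to $A_\cP^2$ for linear growth. Put
\[
L_R=\ln\frac{1-x_0}\delta,\qquad L_P=\ln\frac{1-\delta}{x_0},\qquad \ell=1-x_0-\delta .
\]

\begin{theorem}\label{thm3}
The leading costs in \eqref{J1} and \eqref{J2} compare as follows.
\begin{enumerate}[(1)]
\item For superlinear growth, the best fixed preference is the point of $[0,1]$ nearest to $(L_P-2\ell)/(L_R+L_P-4\ell)$.
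\item For linear growth, the best fixed preference is $p=0$ if $x_0>\delta$ and $p=1$ if $x_0<\delta$. If $x_0=\delta$, all fixed preferences tie.
\item Let $x_0<\frac12<1-\delta$. In both growth classes, rewarding while $x<\frac12$ and punishing otherwise is strictly cheaper than every fixed preference, and
\[
A_{[0,1]}=\ln\big[4(1-x_0)(1-\delta)\big]<2\ln2,\qquad I_{[0,1]}=A_{[0,1]}-\ell<2\ln2-1 .
\]
For $x_0=\delta\to0$, the ratio of the best leading cost with fixed preference to the leading cost with switching tends to infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
Integration in \eqref{IA} gives
\[
I_{\{p\}}=p^2L_R+(1-p)^2L_P-(2p-1)^2\ell,\qquad A_{\{p\}}=pL_R+(1-p)L_P .
\]
The coefficient of $p^2$ in $I_{\{p\}}$ is $L_R+L_P-4\ell=\int_{x_0}^{1-\delta}\frac{(2y-1)^2}{y(1-y)}\dd y>0$, and differentiation proves (1). The function $A_{\{p\}}$ is affine. Its slope has the sign of $x_0(1-x_0)-\delta(1-\delta)=(x_0-\delta)\ell$, which proves (2).

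For $\cP=[0,1]$ we have $g(y)=\min(y,1-y)\le g_p(y)$, with strict inequality on at least one side of $1/2$. Integration gives the formulas in (3), and extending the integrals to $(0,1)$ gives the bounds. If $x_0=\delta$, then $\min_pI_{\{p\}}=L_R/2$ and $A_{\{p\}}=L_R$. Both diverge as $\delta\to0$.
\end{proof}

The minimization in (1) is the one carried out in~\cite[Theorems~3--5]{WCC}, and Theorem~\ref{thm1} transfers it to the stochastic process. By (2), the advantage of a fixed mixture disappears at leading order for linear growth. The switching rule in (3) is that of~\cite{Carrot}, also used in~\cite{Hybrid}.

\subsection{Accuracy of the pair approximation}
In our normalization, the minimal cost obtained in~\cite{WCC} for $k\ge3$ is $J^{\rm pair}_p=\frac{4k(k-1)c}{\omega(k-2)}I_{\{p\}}$.

\begin{theorem}\label{thm4}
Under Assumptions~\ref{as1} and~\ref{as2}, for $k\ge3$ and $p\in[0,1]$,
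\[
\lim_{\omega\to0}\frac{J^*_{\{p\}}}{J_p^{\rm pair}}=\frac{k-2}{k-1}\,\Gamma(\infty)\in[1,\infty].
\]
The limit is $1$ exactly when $G$ is a tree. It is infinite exactly when the growth is linear or quadratic.
\end{theorem}
\begin{proof}
The formula and the last claim follow from Theorems~\ref{thm1} and~\ref{thm2}, Lemma~\ref{lem1}, and alternatives (i)--(iii). Next, $\Gamma(\infty)=\sum_{n\ge0}P^n(o,o)$, and on the $k$-regular tree this sum is $(k-1)/(k-2)$. The tree covers $G$, and its closed walks at a fixed lift of $o$ project injectively to closed walks at $o$. If $G$ is not a tree, a cycle through $o$ is a further closed walk, so the sum is strictly larger.
\end{proof}

\section{Numerical examples}
We evaluate the formulas on four networks; no simulation is involved. On the cubic lattice, $\Gamma(\infty)\approx1.516$. On the square lattice, the local central limit theorem gives $q(t)\sim1/(\pi t)$, so $\rho(t)\sim\pi/\ln t$.

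The ring lattice of degree four joins each integer to those at distance one or two. Its step variance is $\sigma^2=5/2$, and $q(t)\sim(2\pi\sigma^2t)^{-1/2}$. Taking Laplace transforms in \eqref{renewal} and applying the Tauberian theorem for monotone densities~\cite[Sec.~XIII.5]{Feller} gives $\rho(t)\sim\sigma\sqrt{2/(\pi t)}$. Hence $\Sigma_\omega\sim(10/\pi)\ln(1/\omega)$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
Network & $k$ & Pair approximation & Leading term of $J^*_{\{p\}}$\\
\hline
Regular tree & 4 & $24\,cI_{\{p\}}/\omega$ & $24\,cI_{\{p\}}/\omega$\\
Square lattice & 4 & $24\,cI_{\{p\}}/\omega$ & $16\,cI_{\{p\}}\ln(1/\omega)/(\pi\omega)$\\
Ring lattice & 4 & $24\,cI_{\{p\}}/\omega$ & $\pi A_{\{p\}}^2/(5\omega^2\ln(1/\omega))$\\
Cubic lattice & 6 & $30\,cI_{\{p\}}/\omega$ & $\approx36.4\,cI_{\{p\}}/\omega$\\
\hline
\end{tabular}
\end{center}

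The three networks of degree four have costs of three different orders. For $x_0=\delta=0.1$, the best fixed preference gives $I\approx1.099$ and $A\approx2.197$, while switching gives $I\approx0.376$ and $A\approx1.176$. Switching thus lowers the leading cost by about $66\%$ for superlinear growth and $71\%$ for linear growth.

\section{Discussion and Conclusion}
We have found the leading term of the minimal incentive cost for Fermi imitation on every network satisfying Assumption~\ref{as1}, starting from independent strategies. The rule $u=2c$ is asymptotically optimal exactly when the volume growth is superlinear. Its cost is governed by the probability that two neighboring random walks avoid each other, which the degree alone does not determine. For linear growth the institution should act before large clusters form, and the leading cost depends on neither $b$ nor $c$.

The population is infinite before $\omega$ tends to zero, so these results do not conflict with the simulations of $100$ agents in~\cite{WCC}. They also do not cover networks with unequal degrees, strong selection, or incentives aimed at individual agents.

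\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem4}}
Choose $C_0\ge2$ at least as large as the constants in \eqref{V}, in \eqref{B}, and, for linear growth, in \eqref{ratio}. None of these involves mildness. Put $\varepsilon_0=1/(2C_0)$.

\begin{lemma}\label{lem5}
Let $U$ be an $m$-mild interval with left endpoint $s$, and let $f\ge0$ be bounded and measurable on $U$. Suppose that
\[
f(t)\le C_0F(t)+C_0\int_s^t\beta(r)f(r)\rho(t-r)\dd r\qquad(t\in U).
\]
If $F(t)=\rho(t-s)$, then $\int_U\beta f\le C_m$. If $F=1$, then $\sup_Uf\le C_m$.
\end{lemma}
\begin{proof}
In the first case, let $S_l$ be the integral of $\beta f$ over the first $l$ pieces. Multiplying by $\beta(t)$ and integrating over $U_l$ gives $S_l-S_{l-1}\le(1+S_l)/2$. In the second case, let $S_l=\sup_{U_l}f$. Then $S_l\le C_0+(S_1+\dots+S_l)/2$. Both claims follow by induction.
\end{proof}

\emph{Step 1: the pair kernel.} Let $\PP^{i',j'}$ be the law of the walks started at $i'$ and $j'$, and define
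\[
K_h(i,j)=\sum_{i',j'}P_{i'j'}\,\PP^{i',j'}(X_h=i,\ Y_h=j,\ \tau>h).
\]
This kernel is symmetric. By mass transport, its row sums equal $\rho(h)$, and
\begin{equation}\label{Hcov}
H_s(h)=\rho(h)x(s)(1-x(s))-\sum_jK_h(o,j)\Cov(\eta_o(s),\eta_j(s)).
\end{equation}
The Cauchy--Schwarz inequality and transitivity give $e^{-t\Delta}(i,j)\le q(t)$. Dropping the non-meeting condition after time $h/2$, we obtain
\begin{equation}\label{Ksup}
K_h(i,j)\le\sum_{i',j'}K_{h/2}(i',j')\,e^{-h\Delta/4}(i',i)\,e^{-h\Delta/4}(j',j)\le\rho(h/2)q(h/4).
\end{equation}
It remains to bound $\sum_j|\Cov(\eta_o(s),\eta_j(s))|$.

\emph{Step 2: the influence of one agent.} Start two copies $\eta,\eta'$ at a time $r\in[0,s]$ from arbitrary configurations that differ at one vertex. Use the same clocks, neighbor choices, and uniform variables for both, and put $\zeta=\eta-\eta'\in\{-1,0,1\}^G$. New discrepancies arise only within distance two of old ones. The size of the support of $\zeta$ is therefore dominated by a linear birth process, which justifies the differentiations below.

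If every $W_{i\to j}$ were $1/2$, then $\zeta$ would be a voter model with three colors. An update of agent $i$ deviates from this rule with probability at most $C\beta$. Such a deviation does not affect $\zeta$ if $\zeta$ is constant on the ball of radius two around $i$. Indeed, if $\zeta=0$ there, both copies make the same move. If $\zeta=\pm1$ there, each copy is locally constant and does not move.

Put $\Phi_h(\zeta)=\sum_{i,j}K_h(i,j)\mathbf{1}\{\zeta_i\ne\zeta_j\}$. Since $K_0=P$, at most $C\Phi_0(\zeta)$ vertices have a nonconstant ball. Deviations that affect $\zeta$ thus occur at total rate at most $C\beta\Phi_0(\zeta)$. By duality, $\Phi_h$ is the image of $\Phi_0$ under the three-color voter semigroup. Changing one coordinate changes $\Phi_h$ by at most $2\rho(h)$. As in the proof of \eqref{V}, the function $B(t)=\E\Phi_0(\zeta(t))$ satisfies
\begin{equation}\label{B}
B(t)\le2\rho(t-r)+C\int_r^t\beta(r')B(r')\rho(t-r')\dd r' .
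\end{equation}
The interval $[r,s]$ is $m$-mild, so Lemma~\ref{lem5} gives $\int_r^s\beta B\le C_m$. Voter moves preserve the expected size of the support, because $P$ is symmetric. At time $s$, this expected size is therefore at most $1+C\int_r^s\beta B\le C_m$.

Let $\varphi_r^j(\eta)$ be the mean of $\eta_j(s)$ for the process started from $\eta$ at time $r$. We have shown that
\begin{equation}\label{infl}
\sum_j|\nabla_l\varphi_r^j(\eta)|\le C_m\qquad\text{for all }l\text{ and }\eta .
\end{equation}

\emph{Step 3: covariances.} Generate the initial law as follows. Start with defectors only at time $r_0=\ln(1-x_0)$, and let each turn into a cooperator independently at rate one until time zero. Discrepancies do not spread during this period, so \eqref{infl} also holds for $r\in[r_0,0]$.

The processes $\varphi_r^j(\eta(r))$ are bounded martingales with deterministic initial values. Their covariation gives
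\[
\Cov(\eta_o(s),\eta_j(s))=\int_{r_0}^s\sum_l\E\big[\mu_l\,\nabla_l\varphi_r^o\,\nabla_l\varphi_r^j\big]\dd r .
\]
By mass transport, $\sum_l\E[\mu_l|\nabla_l\varphi_r^o|]=\sum_i\E[\mu_o|\nabla_o\varphi_r^i|]$. Using \eqref{infl} twice and then \eqref{rates}, we get
\[
\sum_j|\Cov(\eta_o(s),\eta_j(s))|\le C_m\int_{r_0}^s\E\mu_o\dd r\le C_m\Big(x_0+2\int_0^sD\Big).
\]
Finally, \eqref{V} gives
\begin{equation}\label{V0}
D(t)\le\rho(t)+C_0\int_0^t\beta(r)D(r)\rho(t-r)\dd r .
\end{equation}
Lemma~\ref{lem5} yields $\int_0^s\beta D\le C_m$, and integrating \eqref{V0} then yields $\int_0^sD\le C_m\int_0^s\rho$. Together with \eqref{Hcov} and \eqref{Ksup}, this proves \eqref{corr}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm1}}
Put $T=1/(\omega\rho_\omega)$ and $h_0=1/(\omega N^4)$. By Lemma~\ref{lem1}, $\rho_\omega\ge1/(CN)$ and $1/\omega\le T\le CN/\omega$. Also $\rho(t)\sim\rho_\omega$ uniformly for $N^{-6}\le\omega t\le N^2$.

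\emph{Lower bound.} Take an admissible protocol. Let $t_2$ be the first time at which $x=1-\delta$, and let $t_1$ be the last earlier time at which $x=x_0$. On $[t_1,t_2]$ we have $x\in[x_0,1-\delta]$ and $g(x)\ge\min(x_0,\delta)$. Therefore
\begin{equation}\label{budget}
\frac{k^2}2\int_{t_1}^{t_2}g(x)^2u^2\dd t\le J,\qquad \int_{t_1}^{t_2}u^2\dd t\le CJ .
\end{equation}
We may assume that $J$ is at most twice the right side of \eqref{J1}, so that $J\le CN/\omega$. All error terms below are uniform over such protocols.

On each subinterval of $[t_1,t_2]$ of length at most $h_0$,
\[
\int\beta\le\omega h_0+C\omega\sqrt{h_0J}\le CN^{-3/2}=o(\rho_\omega).
\]
Thus $x$ changes by $o(1)$ on such an interval, and $t_2>t_1+h_0$. Let $t\in[t_1+h_0,t_2]$ and $s=t-h_0$. By \eqref{V}, $D(t)=H_s(h_0)+o(\rho_\omega)$. Splitting the integral in \eqref{H} at $h_0-h_0/N^2$ gives
\[
H_s(h_0)\le x(s)(1-x(s))\,\rho(h_0/N^2)+\frac{1+h_0/N^2}{2h_0}.
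\]
The last term is $o(\rho_\omega)$. Hence $D\le(1+o(1))\rho_\omega x(1-x)$ on $[t_1+h_0,t_2]$.

Let $\Psi'(y)=g(y)^2/(y(1-y))$. Since $\Psi'(z)=(1+o(1))\Psi'(x)$, inequality \eqref{driftup} gives
\[
\frac{\mathrm{d}}{\mathrm{d}t}\Psi(z)\le(1+o(1))\frac{a\rho_\omega}{4c}\,g(x)^2u^2
\]
on this interval. Integrating and using \eqref{budget}, we get $I_\cP-o(1)\le(1+o(1))\,\omega\rho_\omega J/(4kc)$. This is the lower bound.

\emph{Upper bound.} Let $u=2c$, so that $\beta\le C\omega$, and fix $K\ge1$. By \eqref{V},
\[
D(t)\le\rho(h_0)+C\omega h_0\le C\rho_\omega\qquad(t\ge h_0).
\]
It follows that $|x(t)-x(s)|\le C|t-s|/T+o(1)$.

For fixed $\kappa>0$, an interval of length $\kappa T$ contributes at most $2\beta\int_0^{\kappa T}\rho\le C\kappa$ to the integral that defines mildness. So $[0,KT]$ is $m$-mild with $m$ independent of $\omega$.

Fix $\varepsilon\in(0,\frac14)$, and take $h=\varepsilon T$, $t\in[2h,KT]$, and $s=t-h$. The right side of \eqref{V} is at most $C\omega\rho_\omega\int_0^h\rho\le C\varepsilon\rho_\omega$. The right side of \eqref{corr} is at most
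\[
C_K\,\rho_\omega\cdot q(\varepsilon T/4)\,T\rho_\omega=o(\rho_\omega),
\]
by the last claim of Lemma~\ref{lem1}. Therefore
\[
|D-\rho_\omega x(1-x)|\le(C\varepsilon+o(1))\rho_\omega\qquad\text{on }[2\varepsilon T,KT].
\]
By \eqref{drift}, $\dot z=(1+O(\omega))acD$. The interval $[0,2\varepsilon T]$ contributes at most $C\varepsilon+o(1)$ to its integral. Letting $\omega\to0$ and then $\varepsilon\to0$ shows that
\[
x(t)=x_0+ac\rho_\omega\int_0^tx(1-x)\dd r+o(1)
\]
uniformly on $[0,KT]$. Since $ac\rho_\omega T=kc/2$, Gronwall's inequality proves \eqref{logistic}.

For large $K$, the logistic curve crosses $1-\delta$ before $KT$, with positive slope in the variable $t/T$. Hence the target is reached and $t_f/T$ converges to the crossing time. Changing variables along the logistic curve gives
\[
J=2k^2c^2\int_0^{t_f}g(x)^2\dd t\sim\frac{2k^2c^2}{ac\rho_\omega}I_\cP=\frac{4kc}{\omega\rho_\omega}I_\cP .
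\]
This matches the lower bound. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm2}}
Write $A=A_\cP$ and $\Sigma=\Sigma_\omega$, and now put $T=\omega^{-2}N^{-3/2}$. By Lemma~\ref{lem1},
\[
\rho(t/2)\le C\rho(t),\qquad \rho(t)\int_0^t\rho\le C,\qquad \rho(T)\asymp\omega N^{3/4},\qquad \int_0^T\rho^2=\Sigma-O(\ln N)\sim\Sigma .
\]

\emph{Step 1: a rough bound on $D$.} Let $U$ be an interval with left endpoint $s$, of length at most $T$, on which $\int_U\beta^2\le C/N$. Divide $U$ into $m$ pieces with equal integrals of $\beta^2$. By the Cauchy--Schwarz inequality, each piece contributes at most $C(mN)^{-1/2}\Sigma^{1/2}\le Cm^{-1/2}$ to the integral that defines mildness. So $U$ is $m$-mild with $m$ independent of $\omega$.

Put $f(t)=D(t)/\rho(t-s)$ and apply \eqref{V} from time $(s+t)/2$. For $r\ge(s+t)/2$ we have $\rho(r-s)\le C\rho(t-s)$, so
\begin{equation}\label{ratio}
f(t)\le C+C\int_s^t\beta(r)f(r)\rho(t-r)\dd r .
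\end{equation}
The constant here depends only on $G,b,c$. Lemma~\ref{lem5} now gives
\begin{equation}\label{rough}
D(t)\le C\rho(t-s)\qquad(t\in U).
\end{equation}

\emph{Step 2: late incentives achieve little.} For the lower bound, take an admissible protocol whose cost is at most twice the right side of \eqref{J2}. Define $t_1,t_2$ as in Appendix B, so that \eqref{budget} holds. In Steps 2--4 we shift time so that $t_1=0$. This is permitted because Lemmas~\ref{lem2} and~\ref{lem3} and Step 1 use only the invariance of the law.

We have $\omega^2\int_0^{t_2}u^2\le C/N$ and $\omega^2T\le1/N$. Step 1 therefore applies to every subinterval of $[0,t_2]$ of length at most $T$, and
\[
D(t)\le C\rho(\min(t,T))\qquad(0\le t\le t_2).
\]
If $t_2>T$, then \eqref{driftup} gives
\[
z(t_2)-z(T)\le C\omega\rho(T)\int_0^{t_2}u^2\le CN^{-1/4}.
\]
With $T_1=\min(T,t_2)$, it follows in either case that $x(T_1)=1-\delta-o(1)$.

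\emph{Step 3: a sharp bound on $D$.} Fix $\varepsilon\in(0,\frac14)$. We claim that on $[0,T_1]$,
\begin{equation}\label{sharp}
D(t)\le(1+C\varepsilon)\,x(t)(1-x(t))\,\rho((1-2\varepsilon)t)+e(t),
\end{equation}
where $e\ge0$ and $\int_0^{T_1}e^2\le C_\varepsilon$.

The Cauchy--Schwarz inequality gives $\int_0^{T_1}\beta D\le C$. Divide $[0,T_1]$ into at most $C/\varepsilon$ intervals, each with $\int\beta D\le\varepsilon$. It suffices to prove the claim on one of them. Let $s$ be its left endpoint, and note that $|x(t)-x(s)|\le C\varepsilon$ on it.

For $t<s/\varepsilon$, take $e(t)=C\rho(t)$. This is allowed because $\int_s^{s/\varepsilon}\rho^2\le C\ln(1/\varepsilon)$.

For $t\ge s/\varepsilon$, put $h=t-s\ge(1-\varepsilon)t$. Splitting the integral in \eqref{H} at $\varepsilon h$ gives
\[
H_s(h)\le x(s)(1-x(s))\,\rho((1-2\varepsilon)t)+Cw_s(\varepsilon h)\sqrt{1+h}.
\]
The square of the last term has integral at most $C/\varepsilon^2$, because $(1+h)w_s(\varepsilon h)\le C/\varepsilon$ and $\int_0^\infty w_s(\varepsilon h)\dd h\le1/\varepsilon$.

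On the right side of \eqref{V}, the range $r\le t/2$ contributes at most $C\varepsilon\rho(t)$. The range $r\ge t/2$ contributes at most $Ce_0(t)$, where
\[
e_0(t)=\rho(t)\int_{t/2}^t\beta(r)\rho(t-r)\dd r .
\]
By the Cauchy--Schwarz inequality, $e_0(t)^2\le C\rho(t)\int_{t/2}^t\beta(r)^2\rho(t-r)\dd r$. Hence
\[
\int_0^{T_1}e_0^2\le C\int_0^{T_1}\beta(r)^2\,\rho(r)\Big(\int_0^r\rho\Big)\dd r\le C/N .
\]
Since $x(1-x)$ is bounded away from zero on $[0,T_1]$, these bounds prove \eqref{sharp}.

\emph{Step 4: the lower bound.} Let $\Xi'(y)=g(y)/(y(1-y))$. By \eqref{driftup}, $\dot z\le(1+C\omega)aDu$. Integrating the derivative of $\Xi(z)$ and using Steps 2 and 3, we obtain
\[
A-o(1)\le(1+C\varepsilon+o(1))\,a\int_0^{T_1}g(x)\,u\,\rho((1-2\varepsilon)t)\dd t+C\omega\int_0^{T_1}u\,e\dd t .
\]
The last term is at most $C_\varepsilon N^{-1/2}$. By \eqref{budget} and the Cauchy--Schwarz inequality,
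\[
a\int_0^{T_1}g(x)\,u\,\rho((1-2\varepsilon)t)\dd t\le\frac\omega2\Big(\frac{2J\Sigma}{1-2\varepsilon}\Big)^{1/2}.
\]
The error terms are uniform over the protocols considered. Letting $\omega\to0$ and then $\varepsilon\to0$ gives $\liminf\omega^2\Sigma J^*_\cP\ge2A^2$.

\emph{Step 5: the upper bound.} Return to the original time origin and use \eqref{early} on $[0,T]$. Constants may now depend on $\gamma$. The curve $\bar x$ stays in a fixed compact subset of $(0,1)$, so
\[
0\le a(u-c)\le C\rho/\Sigma,\qquad \beta\le C(\omega+\rho/N)\le CN^{-3/4}\rho,\qquad \int_0^T\beta^2\le C/N .
\]
By Step 1, $[0,T]$ is $m$-mild with $m$ fixed, and $D\le C\rho$ on it.

Fix $\varepsilon\in(0,\frac14)$, let $t\in[1/\varepsilon,T]$, and take $s=\varepsilon t$ and $h=(1-\varepsilon)t$. The right side of \eqref{V} is at most $C_\varepsilon N^{-3/4}\rho(t)$. The right side of \eqref{corr} is at most $C\sqrt\varepsilon\,\rho(t)$. Also $|x(t)-x(s)|\le CN^{-3/4}\ln(1/\varepsilon)$ by \eqref{drift}. Thus
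\[
\big|D(t)-\rho((1-\varepsilon)t)\,x(t)(1-x(t))\big|\le(C\sqrt\varepsilon+o(1))\rho(t).
\]
Monotonicity and the Cauchy--Schwarz inequality give
\[
\int_0^T\rho(t)\big|\rho((1-\varepsilon)t)-\rho(t)\big|\dd t\le\big((1-\varepsilon)^{-1/2}-1\big)\Sigma .
\]
The omitted interval $[0,1/\varepsilon]$ has length independent of $\omega$, and $\varepsilon$ is arbitrary. Therefore
\begin{equation}\label{avg}
\int_0^T\rho\,|D-\rho\,x(1-x)|\dd t=o(\Sigma).
\end{equation}

By \eqref{drift}, $\dot z=a(u-c)D+O(\beta^2)$. With \eqref{avg}, this yields
\[
x(t)=x_0+\int_0^ta(u-c)\rho\,x(1-x)\dd r+o(1)
\]
uniformly on $[0,T]$. By \eqref{early}, $\bar x$ solves the same equation without the error term. Since $\int_0^Ta(u-c)\rho\le C$, Gronwall's inequality gives $\sup_{[0,T]}|x-\bar x|\to0$.

As $\gamma>1$ and $\int_0^T\rho^2\sim\Sigma$, the limit of $\bar x(T)$ exceeds $1-\delta$. So the target is reached before $T$. The triangle inequality in $L^2$ gives
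\[
\sqrt{2J}\le kc\sqrt T+(1+o(1))\frac{2\gamma A}{\omega\sqrt\Sigma}=(1+o(1))\frac{2\gamma A}{\omega\sqrt\Sigma}.
\]
Together with Step 4, and because $\gamma$ may be arbitrarily close to $1$, this proves (1) and (2).

\emph{Step 6: time-invariant intensities.} Let $u$ be constant. If $u\le c/2$, then $z$ is nonincreasing for small $\omega$ by \eqref{driftup}, and the target is never reached. So an admissible protocol has $u>c/2$, and hence $\beta\le C\omega u$.

Let $t_*=\min(t_f,\kappa/\beta^2)$ with a small constant $\kappa>0$. Then $\beta\int_0^{t_*}\rho\le C\sqrt\kappa$. Integrating \eqref{V0} shows that $Z=\int_0^{t_*}\beta D$ satisfies $Z\le C\sqrt\kappa(1+C_0Z)$. For small $\kappa$ this gives $|x-x_0|\le C\sqrt\kappa$ on $[0,t_*]$. Choose $\kappa$ so that this bound is less than $\min(x_0/2,\,1-\delta-x_0)$. Then $t_*<t_f$, so $t_*=\kappa/\beta^2$, and $g(x)\ge1/C$ on $[0,t_*]$. Consequently
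\[
J\ge\frac{\kappa u^2}{C\beta^2}\ge\frac1{C\omega^2},
\]
which proves (3). \hfill$\blacksquare$

\end{document}
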